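# The Value of Model Knowledge in Stealthy Attacks on Remote State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how much of the plant model an attacker needs in order to degrade an innovation-based remote estimator. The plant is linear, Gaussian and stable, with a nonsingular system matrix $A$, $n$ states and $m$ sensors. The Kalman filter is in steady state, and every causal attack with Kullback–Leibler rate at most $\epsilon>0$ is admitted. For an attacker who knows $A$ but not the Kalman gain, we determine the largest normalized damage that can be guaranteed. When only the characteristic polynomial of $A$ is known, this value has a closed form that depends on $A$ only through $|\det A|$. It is attained by a scalar attack in which the unit delay is replaced by an all-pass filter. We also prove that such an attacker can secure a fraction $1/(nm)$ of the damage of a fully informed one, and that this constant is sharp. With no knowledge of $A$, the best fraction is $1/(2m)$ over symmetric matrices, hence $1/2$ for scalar plants, and zero over all matrices of any order $n\ge2$.

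## 1. Introduction

In many cyber-physical systems, a smart sensor runs a Kalman filter and sends its innovations to a remote estimator over an unprotected link. Assessments of such a link usually give the plant model to the adversary. In practice, access to the link and access to design data are separate resources, and a defender should know what the second one is worth.

Bai et al. (2017) used the Kullback–Leibler (KL) divergence rate to bound the damage caused by a stealthy compromised sensor. Fang and Zhu (2020) gave spectral formulas for injections that are independent of the nominal signals. For innovation-based estimation, Guo et al. (2017) identified the sign flip as the worst linear attack that preserves the innovation covariance. Guo et al. (2018) and Shang et al. (2022) optimized linear attacks under KL constraints.

Liu et al. (2020) introduced the recursion $\tilde z_k=T\tilde z_{k-1}+Sz_k$, optimized it for scalar plants, and showed that memory increases the damage. Liu et al. (2022) added the strictly stealthy vector case. The attacker of Liu et al. (2020) knows only the system matrix $A$, and a remark there suggests that even $A$ could be learned by system identification. However, steady-state innovations are white and Gaussian, so they reveal nothing about the model beyond their covariance. Moreover, for a vector plant the best attack generally depends on the Kalman gain as well. This raises the question studied here: *what can an attacker achieve with $A$ alone, with its eigenvalues alone, or with neither?*

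The closest work on incomplete knowledge is Zhang et al. (2023). There, an attacker without the filter gain maximizes a Cramér–Rao lower bound over Gaussian attacks against a parity-space detector. Mairaj ud din et al. (2026) schedule sign flips without a model, under a firing budget and a whiteness constraint. We are not aware of earlier max–min values or competitive ratios over all causal attacks for this question. We make three contributions, all under Assumption 1 below.

1. For each $A$, we express the largest guaranteed normalized damage as a finite-dimensional convex program. The optimal attack is essentially unique and applies one scalar filter of order at most $n$ to every channel (Theorem 1).
2. When only the characteristic polynomial is known, we show that the vector problem has the value of a scalar problem with pole $|\det A|$ and budget $\epsilon/m$. An explicit optimal attack achieves this value on every such plant, in every direction of the state space (Theorem 2).
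3. We obtain the sharp competitive ratios $1/(nm)$ for a known characteristic polynomial, $1/(2m)$ for an unknown symmetric $A$, and $0$ for an unknown $A$ of order $n\geq2$ (Theorem 3).

*Notations:* $\zeta$ is the unit delay, and $\int f=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{\mathrm i\omega})\,d\omega$. Maxima of functions are taken over $|\zeta|=1$. A *filter* is a real rational function without poles in $|\zeta|\le1$. It acts on sequences from zero initial state, and channel by channel on vector sequences. We write $|\cdot|$ for the Euclidean norm, $\mathrm e_i$ for a coordinate vector, and $u^{(i)}$ for the $i$th channel of $u$. On a horizon $k$, $\|u\|^2=\sum_{j\le k}|u_j|^2$, with inner product $\langle\cdot,\cdot\rangle$. Recall that $\|fu\|\le\max|f|\,\|u\|$.

## 2. Problem Formulation

This section describes the plant, the attacker and the two metrics, and then states the problems.

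### 2.1 System Model

For $k\ge1$, consider
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
where $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The noises are independent, white, zero-mean and Gaussian, with covariances $Q\succeq0$ and $R\succ0$. The sensor runs a Kalman filter with prediction error covariance $P$ and gain $K$, and transmits $z_k=y_k-C\hat x_{k|k-1}$.

**Assumption 1.** The spectral radius of $A$ is less than one, $\det A\ne0$, and $K\neq0$. The filter is in steady state: $x_1\sim\mathcal N(\hat x_{1|0},P)$, independently of the noises.

The innovation covariance can be estimated from the link, so we give it to the attacker and scale the output so that $CPC^T+R=I_m$. A *plant* is a tuple $(A,C,Q,R)$ that satisfies Assumption 1 and this normalization. For every plant, the $z_k$ are i.i.d. $\mathcal N(0,I_m)$.

### 2.2 Attack Model

An *attack* $\pi$ replaces $z_k$ by $\tilde z_k=\pi_k(z_1,\dots,z_k,\vartheta)$. The maps $\pi_k$ are measurable, and $\vartheta$ is independent private randomness. No linearity or stationarity is assumed. The remote estimator computes
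$$\hat{\tilde x}_{k+1|k}=A\hat{\tilde x}_{k|k-1}+AK\tilde z_k,\qquad \hat{\tilde x}_{1|0}=\hat x_{1|0}.$$
Throughout, $u=z-\tilde z$.

### 2.3 Stealthiness Metric

Let $D_k$ be the KL divergence of the law of $(\tilde z_1,\dots,\tilde z_k)$ with respect to that of $(z_1,\dots,z_k)$. Fix $\epsilon>0$.

**Definition 1.** An attack is *$\epsilon$-stealthy* if $\limsup_k D_k/k\le\epsilon$.

This is the constraint under which Liu et al. (2020) optimize, and we take it as the definition. See Bai et al. (2017) for its relation to false-alarm exponents.

### 2.4 Performance Degradation Metric

Let $\tilde P_k$ be the second-moment matrix of $x_k-\hat{\tilde x}_{k|k-1}$. The *damage* $J(\pi)$ is defined by
$$\Xi_k=\frac1k\sum_{j=1}^k(\tilde P_{j+1}-P),\qquad J(\pi)=\liminf_{k\to\infty}\operatorname{tr}\Xi_k .$$
We compare it with two benchmarks:
$$J_0=\operatorname{tr}(\Pi-P),\qquad J^*=\sup_{\pi\ \epsilon\text{-stealthy}}J(\pi),$$
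where $\Pi=A\Pi A^T+Q$. The first is the loss from discarding all the data. The second is the damage available to an attacker who knows the plant.

**Remark 1.** When the limit exists, the degradation ratio of Liu et al. (2020) is $\eta=1+J/\operatorname{tr}P$. They use an upper limit. We use a lower limit because an upper limit would reward trying one model after another on rapidly growing time intervals.

### 2.5 Problems of Interest

Suppose the attacker knows only that $A$ lies in a set $\mathcal A$. We seek
$$\Gamma(\mathcal A)=\sup_\pi\inf\frac{J(\pi)}{J_0},\qquad \Lambda(\mathcal A)=\sup_\pi\inf\frac{J(\pi)}{J^*}.$$
The suprema are over $\epsilon$-stealthy attacks. The infima are over all plants with $m$ sensors and $A\in\mathcal A$. We consider four sets of stable nonsingular $n\times n$ matrices:

- a single matrix, for which we write $\Gamma(A)$ and $\Lambda(A)$;
- $\mathcal A_p$, those with characteristic polynomial $p$, where $p$ is real and monic of degree $n$, with all roots in $0<|\zeta|<1$;
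- $\mathcal A_{\rm sym}$, the symmetric ones;
- $\mathcal A_{\rm all}$, all of them.

## 3. Preliminary Results

Put $\Phi=(I-\zeta A)^{-1}$ and $G=\Phi AK$.

**Lemma 1.** For every plant and $\epsilon$-stealthy attack,
$$\tilde P_{j+1}-P=\mathbb E\,(Gu)_j(Gu)_j^T,\qquad \Pi-P=\int GG^*.$$
For every $A\in\mathcal A_{\rm all}$ and nonzero $B\in\mathbb R^{n\times m}$, some plant has system matrix $A$ and $AK=B$.

*Proof.* The Donsker–Varadhan inequality gives $\frac14\mathbb E\|\tilde z\|^2\le D_k+\frac{km}2\log2$. Hence all second moments are finite, and
$$\mathbb E\|u\|^2\le 8D_k+5km.\tag{1}$$
The difference $\hat x_{j+1|j}-\hat{\tilde x}_{j+1|j}=(Gu)_j$ is a function of $(z_1,\dots,z_j,\vartheta)$. The sensor's prediction error has zero mean and is independent of these variables, which gives the first identity. The Riccati equation reads $P=APA^T+Q-AKK^TA^T$. Subtracting it from the equation for $\Pi$ gives the second.

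For the last claim, take $K=A^{-1}B$ and
$$P=t\sum_{j\ge0}A^j(A^j)^T,\quad C=K^TP^{-1},\quad R=I-CPC^T,\quad Q=tI+BB^T.$$
For large $t$ we have $R\succ0$. The matrix $P$ solves the Riccati equation, whose positive semidefinite solution is unique because $A$ is stable. ∎

**Lemma 2.** If $\tilde z=Hz$ for a scalar filter with $H(0)\neq0$, then
$$\frac{D_k}k\to\frac m2\Big(\int|H|^2-1-\log H(0)^2\Big),\qquad \Xi_k\to\int|1-H|^2GG^*.$$

*Proof.* On each channel, $H$ acts as a triangular Toeplitz matrix with diagonal $H(0)$. Apply the formula for the divergence of Gaussian vectors, Lemma 1 and Parseval's identity. ∎

We next bound arbitrary attacks. Let $g\ne0$ be a column of filters, $W=|g|^2$, and $\lambda>\max W$. Define
$$s=s(W,\lambda)=\exp\Big(-\int\log(1-W/\lambda)\Big)>1,\qquad \beta=s^{1/2}+s^{-1/2}>2,$$
$$\varphi(s)=s-s^{-1}+2\log s,\qquad F(W,\lambda)=\lambda\Big(\frac{2\epsilon}m+\varphi(s)\Big).$$
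By the Fejér–Riesz theorem, $1-W/\lambda=|M|^2$, where $M$ and $1/M$ are filters and $M(0)>0$. Jensen's formula gives $M(0)=s^{-1/2}$. Set
$$H_{W,\lambda}=1-\beta/M,\qquad\text{so that}\qquad H_{W,\lambda}(0)=-s.\tag{2}$$

The next lemma combines the maximum-entropy argument used for such bounds by Bai et al. (2017) with a completion of squares that accounts for causality.

**Lemma 3.** Let $H=H_{W,\lambda}$. Every attack with $D_k<\infty$ satisfies
$$\sum_{i=1}^m\mathbb E\|gu^{(i)}\|^2\le\lambda\Big(2D_k+km\,\varphi(s)-\beta(\beta-2)\,\mathbb E\|H^{-1}\tilde z-z\|^2\Big),$$
where $H^{-1}$ is the inverse of the triangular matrix of $H$ on the horizon $k$.

*Proof.* Put $d=km$, $\Delta=H^{-1}\tilde z-z$ and $c=\mathbb E\langle z,\Delta\rangle$. Since $\Delta_j$ is a function of $(z_1,\dots,z_j,\vartheta)$, every scalar filter $f$ satisfies
$$\mathbb E\langle z,f\Delta\rangle=f(0)c,\qquad \mathbb E\langle z,fz\rangle=f(0)d.\tag{3}$$

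The differential entropy of $\tilde z=H(z+\Delta)$ exceeds that of $z+\Delta$ by $d\log s$. The latter is at most $\frac d2\log2\pi+\frac12\mathbb E\|z+\Delta\|^2$. The former equals $\frac d2\log2\pi+\frac12\mathbb E\|\tilde z\|^2-D_k$. Therefore
$$\mathbb E\|\tilde z\|^2\le2D_k+d+2c+\mathbb E\|\Delta\|^2+2d\log s.$$
By (3), $\mathbb E\langle z,\tilde z\rangle=-s(d+c)$, so
$$\mathbb E\|u\|^2\le2D_k+d(2+2s+2\log s)+2(1+s)c+\mathbb E\|\Delta\|^2.\tag{4}$$

Next, $Mu=\beta z+(\beta-M)\Delta$. We have $\beta(\beta-M(0))=1+s$. Also $\|(\beta-M)\Delta\|\ge(\beta-1)\|\Delta\|$, because $|M|\le1$. Hence (3) gives
$$\mathbb E\|Mu\|^2\ge\beta^2d+2(1+s)c+(\beta-1)^2\,\mathbb E\|\Delta\|^2.\tag{5}$$

The column $(g/\sqrt\lambda,\,M)$ has unit norm on the circle, so
$$\sum_i\|gu^{(i)}\|^2\le\lambda\big(\|u\|^2-\|Mu\|^2\big).$$
Subtract (5) from (4) and use $\beta^2=s+2+s^{-1}$. ∎

We apply Lemma 3 to several plants at once. Take pairs $(A_l,b_l)$ with $b_l\neq0$, $l=1,\dots,N$, and put
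$$W_l=|(I-\zeta A_l)^{-1}b_l|^2,\qquad W=\sum_lW_l.$$
By Lemma 1, for each $i\le m$ there is a *test plant* with matrix $A_l$ and $A_lK=b_l\mathrm e_i^T$. Its benchmark $J_0$ is $\int W_l$. Denote its damage by $J_{li}$. Stacking the columns $(I-\zeta A_l)^{-1}b_l$ into $g$, we obtain
$$\sum_{l,i}J_{li}(\pi)\le mF(W,\lambda)\tag{6}$$
for every $\epsilon$-stealthy $\pi$ and every $\lambda>\max W$.

## 4. Main Results

We first solve the max–min problem for a known $A$, and then for a known characteristic polynomial. The last subsection compares uninformed attackers with an informed one.

### 4.1 Attack with Known System Matrix

Define
$$\mathcal W_A=\Big\{W=\operatorname{tr}(\Phi X\Phi^*):\ X\in\mathbb R^{n\times n},\ X\succeq0,\ \int W=1\Big\}.$$
This set is convex. It is compact because $\operatorname{tr}X\le\int W$.

**Theorem 1.** For every $A\in\mathcal A_{\rm all}$,
$$\Gamma(A)=\min\{F(W,\lambda):\ W\in\mathcal W_A,\ \lambda>\max W\},\tag{7}$$
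and this is a convex program. For a minimizer $(W,\lambda)$, the filter $H=H_{W,\lambda}$ has order at most $n$, and the attack $\tilde z=Hz$ attains $\Gamma(A)$. Every $\epsilon$-stealthy attack that attains $\Gamma(A)$ satisfies $\frac1k\mathbb E\|\tilde z-Hz\|^2\to0$.

*Proof.* The function $\varphi(e^t)=2\sinh t+2t$ is convex and increasing for $t\ge0$, and $\log s(W,1)$ is convex in $W$. Thus $F$ is the perspective of a convex function, and is convex.

*Existence.* Extend $F$ to $\lambda=\max W$, allowing the value $+\infty$. It is lower semicontinuous by Fatou's lemma, and $F\ge2\epsilon\lambda/m$. Hence it has a minimizer $(W,\lambda)$, at which $s$ is finite. Since $s\varphi'(s)=\beta^2$, for $\lambda>\max W$ we have
$$\partial_\lambda F=\frac{2\epsilon}m+\varphi(s)-\beta^2\int\frac W{\lambda-W}.\tag{8}$$
Suppose the minimizer has $\lambda=\max W$. By monotone convergence, $s$ and $F$ are right-continuous in $\lambda$ there. The integral in (8) tends to infinity as $\lambda\downarrow\max W$, because $W$ is smooth. So $F$ decreases to the right of this point, a contradiction. Thus $\lambda>\max W$, and (8) vanishes.

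*Achievability.* From (2) and (8),
$$\int|H|^2=1-2(1+s)+\beta^2+\beta^2\int\frac W{\lambda-W}=1+2\log s+\frac{2\epsilon}m.$$
By Lemma 2, the KL rate is $\epsilon$.

For any plant with matrix $A$, the function $W'=\operatorname{tr}(GG^*)/J_0$ lies in $\mathcal W_A$. The derivative of $F$ in the direction $W'-W$ is $\lambda\beta^2\int(W'-W)/(\lambda-W)$, and it is nonnegative by minimality. Therefore
$$\frac J{J_0}=\lambda\beta^2\int\frac{W'}{\lambda-W}\ge\lambda\beta^2\int\frac W{\lambda-W}=F(W,\lambda).$$
Finally, $M$ is a polynomial of degree at most $n$ divided by $\det(I-\zeta A)$, which bounds the order of $H$.

*Converse and uniqueness.* Write the matrix $X$ that defines $W$ as $\sum_lb_lb_l^T$ with $b_l\ne0$, and use the test plants of the pairs $(A,b_l)$. Their benchmarks $J_0$ sum to $m$. By (6), every $\epsilon$-stealthy attack has $J/J_0\le F(W,\lambda)$ on one of them. This proves (7).

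An attack that attains $\Gamma(A)$ has $\sum J_{li}\ge mF(W,\lambda)$. The last term in Lemma 3 must then be $o(k)$. Since $\beta>2$ and $H$ is bounded, $\mathbb E\|\tilde z-Hz\|^2=o(k)$. ∎

### 4.2 Attack with Known Eigenvalues

Suppose now that only $p$ is known. Define
$$a=|p(0)|=|\det A|,\qquad q(\zeta)=\zeta^np(1/\zeta)=\det(I-\zeta A),$$
$$\Theta=\operatorname{sign}(p(0))\,\frac pq,\qquad \psi=\frac{a-\Theta}{1-a\Theta}.$$
Both $\Theta$ and $\psi$ are all-pass filters, with $\Theta(0)=a$ and $\psi(0)=0$. Let $\mathcal K_p$ be the $n$-dimensional space of filters $r/q$, where $r$ is a real polynomial of degree less than $n$. By Cramer's rule, it contains the entries of $G$ whenever $A\in\mathcal A_p$.

The next lemma is a form of the classical orthogonality in model spaces, which underlies Clark (1972). Substituting an all-pass filter for the delay is also familiar from rational orthogonal bases (Heuberger et al., 2005).

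**Lemma 4.** Let $f$ have an absolutely convergent Fourier series, and let $g_1,g_2\in\mathcal K_p$. Then
$$\int f(\psi)=\int f,\qquad \int g_1\bar g_2\,f(\psi)=\Big(\int g_1\bar g_2\Big)\int f\,\frac{1-a^2}{|1-a\zeta|^2}.$$

*Proof.* By linearity and conjugation, it suffices to treat $f=\zeta^j$ with $j\ge1$. The first identity follows from $\psi(0)=0$.

Write $g_2=r/q$. On the circle, $\bar g_2\Theta=\pm\zeta^nr(1/\zeta)/q$, which is a filter that vanishes at $0$. Since $\psi-a=-(1-a^2)\Theta/(1-a\Theta)$, the function $\psi^j-a^j$ is $\Theta$ times a filter. Hence $\int g_1\bar g_2(\psi^j-a^j)=0$. The Poisson integral of $\zeta^j$ at $a$ is $a^j$, so this is the second identity. ∎

The first identity says that replacing $\zeta$ by $\psi$ in a filter attack leaves its KL rate unchanged. The second says that every plant with $A\in\mathcal A_p$ then responds like a scalar plant with pole $a$.

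**Lemma 5.** There are matrices $A_\tau\in\mathcal A_p$, $\tau>0$, with the following property. For each $g\in\mathcal K_p$ there are vectors $b_\tau$ such that $|(I-\zeta A_\tau)^{-1}b_\tau|^2\to|g|^2$ uniformly as $\tau\to0$.

*Proof.* Take a companion matrix $\bar A\in\mathcal A_p$ with $(\bar A,\mathrm e_1^T)$ observable. The map $b\mapsto\mathrm e_1^T(I-\zeta\bar A)^{-1}b$ is injective, hence onto $\mathcal K_p$. Let $b$ be the preimage of $g$. With $T_\tau=\operatorname{diag}(1,\tau,\dots,\tau)$, take $A_\tau=T_\tau\bar AT_\tau^{-1}$ and $b_\tau=T_\tau b$. Then $(I-\zeta A_\tau)^{-1}b_\tau\to g\,\mathrm e_1$ uniformly. ∎

For $0\le a<1$, let $s\in(1,1/a)$ solve
$$\frac{(1-a^2)(s^2-1)}{1-a^2s^2}-2\log s=\frac{2\epsilon}m,\tag{9}$$
with $1/0=\infty$. The derivative of the left side with respect to $s^2$ is $(1-a^2)^2/(1-a^2s^2)^2-s^{-2}>0$. So the left side increases from $0$ to $\infty$, and $s$ is unique. Define
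$$V(a)=\frac{(1-a^2)(1+s)^2}{1-a^2s^2}.$$

**Theorem 2.** Let $a=|p(0)|$, and let $s$ solve (9). The attack
$$\tilde z=\psi\,(as\,\tilde z+a\,z)-s\,z\tag{10}$$
is $\epsilon$-stealthy. On every plant with $A\in\mathcal A_p$, it gives
$$\lim_{k\to\infty}\frac1k\sum_{j=1}^k\tilde P_j=P+V(a)\,(\Pi-P).\tag{11}$$
Moreover,
$$\Gamma(\mathcal A_p)=\inf_{A\in\mathcal A_p}\Gamma(A)=V(a).\tag{12}$$

*Proof.* Since $\psi(0)=0$, (10) is a causal recursion. It equals $\tilde z=h(\psi)z$, where
$$h(\zeta)=\frac{a\zeta-s}{1-as\zeta},\qquad 1-h(\zeta)=(1+s)\frac{1-a\zeta}{1-as\zeta}.$$
We have $h(0)=-s$ and
$$\int|h|^2=s^2+\frac{a^2(s^2-1)^2}{1-a^2s^2}=1+\frac{(1-a^2)(s^2-1)}{1-a^2s^2}.$$
Lemmas 2 and 4, together with (9), show that the KL rate is $\epsilon$. Applying Lemma 4 entrywise,
$$\int|1-h(\psi)|^2GG^*=(\Pi-P)\int\frac{(1+s)^2(1-a^2)}{|1-as\zeta|^2}=V(a)(\Pi-P).$$
This proves (11), and hence $V(a)\le\Gamma(\mathcal A_p)\le\inf_{A\in\mathcal A_p}\Gamma(A)$.

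For the reverse inequality, consider
$$g_0=\frac{\sqrt{1-a^2}}{1-a\psi}=\frac{1-a\Theta}{\sqrt{1-a^2}}=\frac{q-p(0)p}{\sqrt{1-a^2}\;q}.$$
The terms of degree $n$ in the last numerator cancel, so $g_0\in\mathcal K_p$. By Lemma 4, $\int|g_0|^2=1$.

For real $\alpha$ with $|\alpha|<1$, $1<s<1/|\alpha|$ and $|\zeta|=1$, direct expansion gives
$$1-\frac{1-\alpha^2}{\lambda|1-\alpha\zeta|^2}=\frac{|1-\alpha s\zeta|^2}{s|1-\alpha\zeta|^2},\qquad\text{where}\quad\lambda=\frac{s(1-\alpha^2)}{(s-1)(1-\alpha^2s)}.\tag{13}$$
Use (13) with $\alpha=a$ and with $\psi$ in place of $\zeta$. It shows that $\lambda>\max|g_0|^2$ and, by Jensen's formula, that $s(|g_0|^2,\lambda)=s$. By (9),
$$F(|g_0|^2,\lambda)=\lambda(s^2-1)\Big(\frac{1-a^2}{1-a^2s^2}+\frac1s\Big)=\lambda\,\frac{(s^2-1)(1+s)(1-a^2s)}{s(1-a^2s^2)}=V(a).$$
After normalization, Lemma 5 provides $W_\tau\in\mathcal W_{A_\tau}$ that converge uniformly to $|g_0|^2$. By Theorem 1, for small $\tau$ we have $\Gamma(A_\tau)\le F(W_\tau,\lambda)$, and the right side tends to $V(a)$. ∎

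**Remark 2.** For $n=m=1$ we have $\psi=\operatorname{sign}(A)\zeta$, and (10) becomes
$$\tilde z_k=As\,\tilde z_{k-1}-sz_k+Az_{k-1}.$$
Its transfer function has a finite zero, whereas $S/(1-T\zeta)$ has none. By the uniqueness in Theorem 1, it does strictly more damage than every $\epsilon$-stealthy recursion of Liu et al. (2020).

The bound $V(a)$ also has a meaning for one fixed plant, with no change of coordinates.

**Corollary 1.** Let $m=1$, and let $(A,K)$ be controllable. There is a vector $c$ with $c^T(\Pi-P)c=1$ such that every $\epsilon$-stealthy attack has $\limsup_kc^T\Xi_kc\le V(|\det A|)$. Thus even a fully informed attacker cannot exceed the factor in (11) in all directions at once.

*Proof.* By controllability, the map $c\mapsto c^TG$ is injective, hence onto $\mathcal K_p$. Choose $c^TG=g_0$, and apply Lemma 3 with $\lambda$ from (13). ∎

**Corollary 2.** The function $V$ is strictly increasing. Moreover, $\Gamma(\mathcal A_{\rm all})=V(0)$, which is attained by the memoryless attack $\tilde z=-sz$ with $s$ from (9) at $a=0$.

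*Proof.* By (9), $s$ is continuous and strictly decreasing in $a$, and
$$V=\frac{s+1}{s-1}\Big(\frac{2\epsilon}m+2\log s\Big).$$
The derivative of this expression in $s$ has the sign of $(s^2-1)/s-2\epsilon/m-2\log s$. This is negative, since (9) gives $2\epsilon/m+2\log s\ge s^2-1$.

By Lemma 2, the memoryless attack is $\epsilon$-stealthy and has $J/J_0=V(0)$ on every plant. Letting $a\to0$ in (12) gives the upper bound. ∎

Hence memory cannot improve the guaranteed normalized damage when $A$ is entirely unknown, and it always does once $p$ is known.

### 4.3 Comparison with an Informed Attacker

**Theorem 3.** For all $n,m\ge1$ and $\epsilon>0$, the following hold.

1. $\Lambda(\mathcal A_p)\ge1/(nm)$ for every $p$. This constant cannot be improved even when $A$ is known: $\inf_{A\in\mathcal A_{\rm all}}\Lambda(A)=1/(nm)$.
2. $\Lambda(\mathcal A_{\rm sym})=1/(2m)$. It is attained by
$$\tilde z_k=-z_k+\sqrt\epsilon\,\big(1+(-1)^k\big)\mathrm e_\iota,\tag{14}$$
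where $\iota$ is drawn once, uniformly from $\{1,\dots,m\}$.
3. $\Lambda(\mathcal A_{\rm all})=0$ if $n\ge2$.

*Proof.* The lower bound in part 1 is proved in the Appendix.

*Lower bound in part 2.* Given $\iota$, the attack (14) shifts the mean of a standard Gaussian sequence, with divergence $2\epsilon\lfloor k/2\rfloor$. By convexity, $D_k\le k\epsilon$.

Expand $\operatorname{tr}\Xi_k$ in an orthonormal eigenbasis of $A$. For a basis vector $\nu$ with eigenvalue $\alpha$, we have $\nu^TG=b^T/(1-\alpha\zeta)$, where $b=K^TA\nu$. Terms with $b=0$ vanish for every attack, so assume $b\ne0$. In (13), choose
$$s=\frac2{1+\alpha^2},\qquad\text{which gives}\qquad\lambda=\frac{2(1+\alpha^2)}{1-\alpha^2}=\frac2{s-1}.$$
Under (14),
$$\nu^T\Xi_k\nu\to\frac{4|b|^2}{1-\alpha^2}+\frac{\epsilon|b|^2}m\Big(\frac1{(1-\alpha)^2}+\frac1{(1+\alpha)^2}\Big)=\frac{|b|^2}{1-\alpha^2}\Big(4+\frac{\epsilon\lambda}m\Big).\tag{15}$$

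Now take any $\epsilon$-stealthy attack. Then $b^T\tilde z/|b|$ is an attack on the single channel $b^Tz/|b|$, with the orthogonal components of $z$ counted as private randomness. By data processing, its divergence is at most $D_k$. Lemma 3 for one channel, together with $\varphi(s)\le4(s-1)$, gives
$$\limsup_k\nu^T\Xi_k\nu\le\frac{|b|^2}{1-\alpha^2}\,\lambda\big(2\epsilon+\varphi(s)\big)\le\frac{|b|^2}{1-\alpha^2}(8+2\epsilon\lambda).$$
This is at most $2m$ times the limit in (15). Summing over the basis proves the bound.

*Upper bounds.* Consider the test plants of $N$ pairs $(A_l,b_l)$ with $A_l\in\mathcal A$. An attacker who knows plant $(l,i)$ can add to channel $i$ a deterministic sinusoid of average power $2\epsilon$, at a frequency that maximizes $W_l$. This has KL rate $\epsilon$ and damage $2\epsilon\max W_l$. With (6), we get
$$\Lambda(\mathcal A)\le\frac{F(W,\lambda)}{2\epsilon\sum_l\max W_l}.\tag{16}$$
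Suppose that, along a sequence of such families with $N$ fixed,
$$\max W\to1,\qquad \max W_l\to1\ \text{ for all }l,\qquad\int W\to0.\tag{17}$$
For fixed $\lambda>1$, we then have $\log s\le(\int W)/(\lambda-\max W)\to0$. The right side of (16) tends to $\lambda/(Nm)$. Letting $\lambda\downarrow1$ gives the bound $1/(Nm)$.

For part 2, take $N=2$, $A_\pm=\pm rI_n$ and $b_\pm=(1-r)\mathrm e_1$. Then
$$\max W_\pm=1,\qquad \int W_\pm=\frac{1-r}{1+r},\qquad W_++W_-\le1+(1-r)^2.$$
The last bound holds because one of $|1\pm r\zeta|$ is at least $1$. So (17) holds as $r\uparrow1$.

For parts 1 and 3, let $t>1$, and let $r_l\in(0,1)$ solve $r_l/(1-r_l)^2=t^{2l}$. Put
$$U_l=\Big|\frac{1-r_l}{1-r_l\zeta}\Big|^2=\frac1{1+t^{2l}|1-\zeta|^2},\qquad W_l=U_l-U_{l+1}\ \ (l<N),\qquad W_N=U_N.$$
Then $\sum_lW_l=U_1\le1$, and $\int U_1\to0$ as $t\to\infty$. At the points where $|1-\zeta|^2=t^{-2l-1}$, we have $W_l\to1$. So these functions satisfy (17). Furthermore, $W_l=|g_l|^2$, where
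$$g_l=\text{const}\cdot\frac{1-\zeta}{(1-r_l\zeta)(1-r_{l+1}\zeta)}\ \ (l<N),\qquad g_N=\frac{1-r_N}{1-r_N\zeta}.$$

For part 1, take $N=n$ and $p=\prod_l(\zeta-r_l)$. Every $g_l$ lies in $\mathcal K_p$. By Lemma 5, all the $W_l$ are realized to within $1/t$ by pairs that share one matrix $A_\tau$. This preserves (17), so $\inf_A\Lambda(A)\le1/(nm)$.

For part 3, let $N$ be arbitrary. Since $n\ge2$, each $g_l$ lies in $\mathcal K_p$ for some $p$ of degree $n$, which may depend on $l$. Applying Lemma 5 to each $l$ separately gives $\Lambda(\mathcal A_{\rm all})\le1/(Nm)$ for every $N$. ∎

**Remark 3.** The criteria $\Gamma$ and $\Lambda$ are different. We do not claim that (10) attains the ratio $1/(nm)$. The attack that does so in the Appendix is obtained by a compactness argument and is not explicit.

## 5. Numerical Examples

The values below are evaluations of (9) and (11) with $m=1$.

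For the plant of Liu et al. (2020), $A=0.4$, $C=1$, $Q=0.2$ and $R=0.5$, so $(\Pi-P)/P\approx0.0591$. At $\epsilon=1$ we obtain $s\approx1.715$, $V\approx11.69$ and $\eta\approx1.69$. They report about $1.68$ for their recursion, which is therefore nearly optimal on this plant.

Next let $p(\zeta)=\zeta^2-1.2\zeta+0.8$. Then $a=0.8$ and $\psi=\zeta(2-3\zeta)/(3-2\zeta)$.

| $s$ | $\epsilon$ | $V(0.8)$, eigenvalues known | $V(0)$, $A$ unknown |
|---|---|---|---|
| 1.10 | 0.072 | 7.04 | 5.20 |
| 1.15 | 0.238 | 10.83 | 6.36 |
| 1.20 | 0.828 | 22.22 | 9.08 |

Here $s$ solves (9) at $a=0.8$. In the last row, (10) reads
$$3\tilde z_k=3.92\,\tilde z_{k-1}-2.88\,\tilde z_{k-2}-3.6\,z_k+4\,z_{k-1}-2.4\,z_{k-2}.$$
This one recursion adds about $22.22\,(\Pi-P)$ to the error covariance of every single-sensor plant with this characteristic polynomial.

## 6. Conclusion

For stable Gaussian plants with nonsingular $A$, we determined the normalized damage that an $\epsilon$-stealthy attacker can guarantee without the Kalman gain. When only the characteristic polynomial is known, the problem reduces to a scalar one with pole $|\det A|$. The competitive ratios show what a defender gains by keeping the model secret. For a scalar plant, secrecy saves at most half of the damage. For plants of order two or more, no single attack secures a fixed fraction of the informed damage on all of them. Approximately known eigenvalues remain to be studied, as does non-Gaussian noise, under which the innovations may reveal the model.

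## Appendix

*Proof of the lower bound in Theorem 3, part 1.* We show that the achievable error matrices form a convex set, and then choose the one with the largest determinant. This choice is borrowed from optimal experimental design (Kiefer and Wolfowitz, 1960).

Let $\Psi=q^{-1}[I_m,\ \zeta I_m,\ \dots,\ \zeta^{n-1}I_m]^T$, and let $\xi=\Psi u$, which takes values in $\mathbb R^{nm}$. Every plant with $A\in\mathcal A_p$ has $G=L\Psi$ for a constant matrix $L$.

*Blocks.* A *block* $\mathcal B$ of length $\ell$ is an attack on $\ell$ samples with $D_\ell<\infty$. Set $u_j=0$ for $j>\ell$, and define
$$\delta(\mathcal B)=\frac{D_\ell}{\ell},\qquad Y(\mathcal B)=\frac1\ell\sum_{j=1}^\infty\mathbb E\,\xi_j\xi_j^T.$$
By (1), $\operatorname{tr}Y(\mathcal B)\le c_1(1+\delta(\mathcal B))$, where $c_1$ depends only on $p$ and $m$.

We may replace a block's map $\pi$ by $z\mapsto\sigma\pi(\sigma z,\vartheta)$, where $\sigma$ is an independent fair sign. This makes $\mathbb Eu=0$ and preserves $Y$. By convexity, it does not increase $\delta$. When such centered blocks are run in succession with independent randomness, their divergences add. Their energies $\ell Y$ also add, since all cross terms vanish.

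Let $\mathcal Y$ be the set of limits of $Y(\mathcal B_i)$ over sequences of blocks with $\limsup_i\delta(\mathcal B_i)\le\epsilon$. It is bounded, closed by a diagonal argument, and convex by concatenation. The sign flip shows that it contains $4\int\Psi\Psi^*\succ0$.

The first $k$ steps of an $\epsilon$-stealthy attack form a block $\mathcal B_k$ with $\Xi_k\preceq LY(\mathcal B_k)L^T$. Passing to a convergent subsequence gives
$$J^*\le\max_{Y\in\mathcal Y}\operatorname{tr}(LYL^T).\tag{18}$$

*Every $Y\in\mathcal Y$ is attained.* Take centered blocks $\mathcal B_i$ of lengths $\ell_i$, with $Y(\mathcal B_i)\to Y$ and $\limsup_i\delta(\mathcal B_i)\le\epsilon$. For $i=1,2,\dots$, repeat $\mathcal B_i$ a finite number of times, for a total duration of at least $i\max_{j\le i+1}\ell_j$. Then the greatest length $\ell(k)$ of a block begun by time $k$ is $o(k)$.

The blocks begun by time $k$ therefore have total length $k+o(k)$, total divergence at most $(\epsilon+o(1))k$, and total energy $kY+o(k)$. In particular, the attack is $\epsilon$-stealthy.

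It remains to bound the energy that falls after time $k$. Since $\Psi$ is stable, there are constants $c_2$ and $\varrho<1$ such that a block ending at time $t\le k$ contributes trace at most $c_2\ell(k)\varrho^{k-t}$ after time $k$. The unfinished block contributes at most $c_2\ell(k)$. The ending times are distinct, so the total is $O(\ell(k))=o(k)$. Hence $\Xi_k\to LYL^T$ for every plant with $A\in\mathcal A_p$.

*Choice of $Y$.* Let $\bar Y$ maximize $\log\det$ over $\mathcal Y$. It depends only on $p$, $m$ and $\epsilon$. First-order optimality gives $\operatorname{tr}(\bar Y^{-1}Y)\le nm$ for all $Y\in\mathcal Y$. Since $Y\succeq0$, this implies $Y\preceq nm\,\bar Y$. By (18), the attack that attains $\bar Y$ has
$$J=\operatorname{tr}(L\bar YL^T)\ge \frac{J^*}{nm}$$
on every plant with $A\in\mathcal A_p$. ∎
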